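\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\emb}{\mathrm{emb}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\conv}{\mathrm{conv}}

\title{The Embedding Dimension of Classification with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex surrogate \emph{embeds} a discrete loss if each discrete report can be placed at a point of $\reals^d$ that has the same losses and is optimal for the same distributions.
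For classification over $n$ labels with the option to abstain at cost $\alpha=\frac12$, binary encoding gives an embedding with $d=\lceil\log_2 n\rceil$.
Whether this dimension is optimal has been open, as has the existence of low-dimensional embeddings for $\alpha>\frac12$.
We first prove that binary encoding is exactly optimal for every $n$.
We then show that the optimal dimension is $\Theta(1+\log n/\log(1/\alpha))$, uniformly over $\alpha\le\frac12$.
Finally, for $\alpha>\frac12$ and $k=\lceil 1/(1-\alpha)\rceil$, we show that it lies between $\Omega(k\log n)$ and $O(k\log n\,\log\log k)$ once $n\ge e^k$, and that it is $O(k\log^2 n\,\log\log k)$ for all $n$.
Our surrogates satisfy linear regret bounds whose constants do not depend on $n$.
\end{abstract}

\section{Introduction}

When a wrong prediction is costly, a classifier should be allowed to abstain.
The abstain loss charges $1$ for a wrong label and $\alpha\in(0,1)$ for abstaining, so the optimal rule predicts a label only if its probability is at least $1-\alpha$ \citep{chow}.
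This loss is hard to optimize directly, and is usually replaced by a convex surrogate over $\reals^d$ \citep{bw,rta}.
The dimension $d$ is the number of real-valued functions that must be learned, so we would like it to be small compared to the number $n$ of labels.

A standard way to design such a surrogate is to \emph{embed} the discrete reports as points of $\reals^d$ and extend the loss convexly \citep{ffw19,ffw24}.
Every discrete loss can be embedded with $d=n-1$.
Abstention is the leading example in which one can do much better: the binary encoded predictions surrogate of \citet{rta} is an embedding for $\alpha=\frac12$ with $d=\lceil\log_2n\rceil$.
\citet{ffw19} ask for embeddings of minimum dimension, and in \citep{ffw20} they name this minimum the \emph{embedding dimension} and take the abstain loss as their test case.

The embedding dimension of this loss has remained unknown, even in order of growth.
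The quadratic feasibility program of \citep{ffw20} gives lower bounds on small instances.
The general lower bounds of \citet{ra} and \citet{ffw21} examine one distribution at a time.
We know of no published lower bound that grows with $n$ for fixed $\alpha$.
In the other direction, the surrogates of \citet{rta} require $\alpha\le\frac12$.
Those authors leave $\alpha>\frac12$ open, and suspect that it is fundamentally harder because several labels can then pass the threshold at once.
We know of no published embedding in that range with dimension sublinear in $n$.

We show that the embedding dimension is $\Theta(\log n)$ for every fixed $\alpha$, and we determine its dependence on $\alpha$ up to a doubly logarithmic factor (Theorem~\ref{thm:main}).
First, a packing argument gives a lower bound for every convex surrogate that represents abstention by a single point (Theorem~\ref{thm:lower}).
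Next, we match this bound exactly at $\alpha=\frac12$, and up to a universal constant for $\alpha<\frac12$ (Corollaries~\ref{cor:half} and~\ref{cor:cheap}).
Finally, for $\alpha>\frac12$ we construct embeddings whose dimension is nearly linear in $k=\lceil1/(1-\alpha)\rceil$ (Theorems~\ref{thm:large} and~\ref{thm:all}).
This last step is the main technical contribution.

Our arguments connect embeddings to antipodal sets in convex geometry.
The volume count in the lower bound is that of \citet{dg}, in the form with multiplicities used by \citet{nsw} for antipodal sets of higher rank; see also \citet{lga}.
The shrunken copies of a label polytope that we count also appear in \citet{nueve}, who show that their disjointness suffices for calibration of the square loss under low noise.
The antipodal sets of \citep{nsw} are built from perfect hash families, which with the standard random construction gives dimension $O(k^3\log n)$.
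We improve the coefficient $k^3$ to $k\log\log k$, against a lower bound of order $k$.

\section{Background and Notation}

Let $\Y=[n]=\{1,\dots,n\}$ with $n\ge2$, and let $\R=\Y\cup\{\bot\}$, where $\bot$ means abstain.
We write $\Delta_A$ for the distributions on a finite set $A$.
Vectors in $\reals^n$ are treated as functions on $\Y$, and inequalities between them hold pointwise.
The constant function is $\ones$, and the indicator of $y$ is $e_y$.
All constants hidden by $O$, $\Omega$ and $\Theta$ in formal statements are universal.
Appendix~\ref{app:notation} collects the notation.

\subsection{Abstention, Calibration, and Embedding Dimension}

\begin{definition}[Abstain Loss]
For $\alpha\in(0,1)$, the loss $\ell:\R\times\Y\to\reals_+$ is given by $\ell(\bot,y)=\alpha$, and by $\ell(r,y)=\ones\{r\ne y\}$ for $r\in\Y$.
Throughout, we set
\[
\tau=1-\alpha,\qquad k=\lceil1/\tau\rceil\ge2 .
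\]
\end{definition}

The least expected loss under $p\in\Delta_\Y$ is $1-\max(\tau,\|p\|_\infty)$, and $\bot$ is optimal exactly when $\|p\|_\infty\le\tau$.
If $\tau<1/n$, abstaining is never optimal.
We therefore assume $\tau\ge1/n$, so that $k\le n$.

A \emph{convex surrogate} is a function $L:\reals^d\times\Y\to\reals_+$ that is convex in its first argument.
It is \emph{polyhedral} if each $L(\cdot,y)$ is a maximum of finitely many affine functions.
The regret of a report $u$ is
\[
\reg_L(u,p)=\E_{Y\sim p}L(u,Y)-\inf_{u'}\E_{Y\sim p}L(u',Y),
\]
and $\reg_\ell(r,p)$ is defined in the same way.
A report is \emph{optimal} for $p$ if its regret is zero.
A surrogate and a link $\psi:\reals^d\to\R$ are \emph{calibrated} if, for each $p$, the regret $\reg_L(u,p)$ is bounded away from zero over those $u$ for which $\psi(u)$ is not optimal.

\begin{definition}[Embedding, Embedding Dimension \citep{ffw19,ffw20}]\label{def:embed}
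A surrogate $L$ \emph{embeds} $\ell$ if there is an injective $\varphi:\R\to\reals^d$ such that
\begin{itemize}
\item[(i)] $L(\varphi(r),y)=\ell(r,y)$ for all $r\in\R$ and $y\in\Y$;
\item[(ii)] for all $r\in\R$ and $p\in\Delta_\Y$, the report $r$ is optimal for $p$ if and only if $\varphi(r)$ is.
\end{itemize}
The \emph{embedding dimension} $\emb(n,\alpha)$ is the least $d$ for which a polyhedral surrogate embeds $\ell$.
\end{definition}

We can now state the result that the following sections establish.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\alpha\le1-1/n$.
\begin{itemize}
\item[(a)] $\emb(n,\tfrac12)=\lceil\log_2n\rceil$.
\item[(b)] If $\alpha\le\frac12$, then
\[
\frac{\ln n}{\ln(1/\alpha)}\ \le\ \emb(n,\alpha)\ \le\ \frac{6\ln n}{\ln(1/\alpha)}+3 .
\]
\item[(c)] If $\alpha>\frac12$, so that $k\ge3$, then for a universal constant $C$,
\[
(k-2)\ln\frac{n}{k-1}\ \le\ \emb(n,\alpha)\ \le\ C\,k\,(\ln\ln k)\,\min\{k+\ln n,\ \ln^2n\}.
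\]
\end{itemize}
The lower bounds also hold for convex embeddings that are not polyhedral.
\end{theorem}

\section{Lower Bounds from Packing the Label Polytope}\label{sec:lower}

In an embedding, the point $\varphi(\bot)$ is optimal exactly when abstaining is.
This is the only feature of embeddings that our lower bound uses.
We show that each label has a large region on which its loss is smaller than at $\varphi(\bot)$, and that no $k$ of these regions can meet.

\begin{theorem}\label{thm:lower}
Let $L$ be a convex surrogate on $\reals^d$.
Suppose that some $u_0\in\reals^d$ is optimal for $p$ if and only if $\|p\|_\infty\le\tau$.
Then $n\alpha^d\le k-1$.
\end{theorem}

\begin{proof}
Write $F_y(u)=L(u,y)-L(u_0,y)$, and fix $0<b<a<\alpha$.

\medskip\noindent\textbf{Part 1 (Choosing one point per label).}
Fix $y$, and consider the $n$ convex functions $(1-a)F_y+aF_z$ for $z\in\Y$.
Any convex combination of them has the form $\sum_zp_zF_z$ with $p_y\ge1-a>\tau$.
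Since $u_0$ is not optimal for such a $p$, this combination is negative somewhere.
Now, for finitely many real-valued convex functions, either some convex combination is nonnegative everywhere, or all of them are negative at a common point \citep[Theorem 21.1]{rock}.
Let $x$ be such a point.

Taking $z=y$ shows that $c_y:=-F_y(x)/a$ is positive.
The other inequalities give $F_z(x)\le(1-a)c_y$.
Let $c=\min_yc_y$, and set $x_y=u_0+(c/c_y)(x-u_0)$.
Because each $F_z$ is convex and vanishes at $u_0$,
\begin{equation}\label{eq:points}
F_y(x_y)\le-ac,\qquad F_z(x_y)\le(1-a)c\quad\text{for all }y,z\in\Y .
\end{equation}

\noindent\textbf{Part 2 (Comparing volumes).}
Let $P=\conv\{x_1,\dots,x_n\}$ and $P_y=(1-b)x_y+bP\subseteq P$.
By \eqref{eq:points} and convexity, $F_y\le(1-a)c$ on $P$.
Hence, on $P_y$,
\[
F_y\le-(1-b)ac+b(1-a)c=(b-a)c<0 .
\]
Suppose a point lies in $P_y$ for $k$ different labels.
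It then has smaller expected loss than $u_0$ under the uniform distribution on these labels.
This is impossible, since $1/k\le\tau$.
Thus every point of $P$ lies in at most $k-1$ of the sets $P_y$.
In particular $P$ is not a single point, as $n\ge k$.
Comparing volumes in the affine hull of $P$ gives $nb^d\le nb^{\dim P}\le k-1$.
Now let $b$ tend to $\alpha$.
\end{proof}

Theorem~\ref{thm:lower} gives $\emb(n,\alpha)\ge\ln(n/(k-1))/\ln(1/\alpha)$.
We have $k=2$ when $\alpha\le\frac12$.
For every $\alpha$ we have $\ln(1/\alpha)\le\tau/\alpha$, and so $1/\ln(1/\alpha)\ge1/\tau-1>k-2$.
This proves all three lower bounds of Theorem~\ref{thm:main}.

If $\tau>1/n$, the theorem also applies to any calibrated convex surrogate with a report $u_0$ that is optimal whenever abstaining is.
Indeed, calibration at the uniform distribution forces $\psi(u_0)=\bot$.
Then $u_0$ cannot be optimal when $\|p\|_\infty>\tau$.

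\section{Embeddings from Spaces of Functions on the Labels}\label{sec:construct}

We now turn to upper bounds.
We reduce the design of an embedding to the choice of a subspace of $\reals^n$ (\S~\ref{sub:construction}), and we give explicit embeddings for $\alpha\le\frac12$ (\S~\ref{sub:cheap}).

\subsection{Embedding Construction}\label{sub:construction}

Let $Q=\{w\in[0,1]^n:\sum_yw_y\le1/\tau\}$.
A vertex of $Q$ has at most one coordinate outside $\{0,1\}$, and if it has one, then its coordinates sum to $1/\tau$.
In particular, every vertex has at most $k$ nonzero coordinates.

\begin{lemma}\label{lem:criterion}
Suppose that $L$ and $\varphi:\R\to\reals^d$ satisfy $L(\varphi(r),y)\le\ell(r,y)$ for all $r$ and $y$.
Suppose also that
\begin{equation}\label{eq:criterion}
\sum_yw_y\bigl(1-L(u,y)\bigr)\le1\qquad\text{for all $u\in\reals^d$ and all vertices $w$ of $Q$.}
\end{equation}
Then $L$ embeds $\ell$.
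\end{lemma}

\begin{proof}
By linearity, \eqref{eq:criterion} holds for every $w\in Q$.
Given $p$, let $\beta=\max(\tau,\|p\|_\infty)$.
Then $p/\beta\in Q$, so $\E_pL(u,Y)\ge1-\beta$ for all $u$.
The right side is the least expected loss of $\ell$.

Each $r\in\R$ is optimal for some $p$ of full support.
For that $p$ we get $\E_pL(\varphi(r),Y)\ge\E_p\ell(r,Y)$, which forces $L(\varphi(r),\cdot)=\ell(r,\cdot)$.
This is (i), and it makes $\varphi$ injective.
The two losses now have the same least expected value for every $p$, which gives (ii).
\end{proof}

\begin{construction}[Induced Surrogate]\label{con:surrogate}
Let $V\subseteq\reals^n$ be a subspace containing $\ones$, with basis $f_1,\dots,f_d$.
Set $\varphi(y)=(f_1(y),\dots,f_d(y))$ for $y\in\Y$, and $\varphi(\bot)=0$.
For $M>0$, define
\[
L_V(u,y)=\min_{\nu\in\Delta_\R}\Bigl\{\sum_r\nu_r\ell(r,y)+M\Bigl\|u-\sum_r\nu_r\varphi(r)\Bigr\|_1\Bigr\}.
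\]
\end{construction}

As the value of a parametric linear program, $L_V$ is polyhedral.

\begin{proposition}\label{prop:space}
Suppose that for each nonzero vertex $w$ of $Q$, with support $S$, there are functions $g_z\in V$ for $z\in S$ such that
\[
g_z\ge0,\qquad g_z(z)\ge w_z,\qquad \sum_{z\in S}g_z\le\ones .
\]
Then $L_V$ embeds $\ell$ for all large $M$, and so $\emb(n,\alpha)\le\dim V$.
\end{proposition}

\begin{proof}
Taking $\nu$ to be a point mass gives $L_V(\varphi(r),y)\le\ell(r,y)$.
It remains to check \eqref{eq:criterion} at a nonzero vertex $w$.

Since $g_z-\tau w_z\ones\in V$, there is an affine function $G_z$ on $\reals^d$ with $G_z(\varphi(y))=g_z(y)$ for all $y\in\Y$ and $G_z(\varphi(\bot))=\tau w_z$.
For every $r\in\R$ we then have
\[
G_z(\varphi(r))\ge w_z(1-\ell(r,z)),\qquad \sum_{z\in S}G_z(\varphi(r))\le1 .
\]
Add the affine function $1-\sum_zG_z$ to one of the $G_z$.
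The first inequality is preserved, and now $\sum_zG_z=1$ on all of $\reals^d$.

Take $M$ so large that each $G_z/w_z$ is $M$-Lipschitz for $\|\cdot\|_1$, for each of the finitely many vertices.
If $\nu$ attains the minimum defining $L_V(u,z)$, then
\[
G_z(u)\ \ge\ \sum_r\nu_rG_z(\varphi(r))-w_zM\Bigl\|u-\sum_r\nu_r\varphi(r)\Bigr\|_1\ \ge\ w_z\bigl(1-L_V(u,z)\bigr).
\]
Summing over $z\in S$ gives \eqref{eq:criterion}.
\end{proof}

Polyhedral embeddings always admit calibrated links with linear regret bounds \citep{ffw24,fw}.
For the abstain loss, the constant can be taken to be independent of both $n$ and the embedding.
The proof is in Appendix~\ref{app:link}.

\begin{proposition}\label{prop:link}
If $L$ embeds $\ell$, then there is a link $\psi$ such that
$\reg_\ell(\psi(u),p)\le\frac2\tau\,\reg_L(u,p)$ for all $u$ and $p$.
\end{proposition}

\subsection{Embedding into the Cube and a Product of Polygons}\label{sub:cheap}

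When $\alpha\le\frac12$, the nonzero vertices of $Q$ are the vectors $e_y$ and $e_y+(\alpha/\tau)e_z$ with $y\ne z$.
Only pairs of labels need to be considered.

\paragraph{Cube.}
The upper bound in the next statement is due to \citep{rta,ffw19}.
We include the short verification.

\begin{corollary}\label{cor:half}
$\emb(n,\frac12)=\lceil\log_2n\rceil$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound.
For $d=\lceil\log_2n\rceil$, choose distinct points $\varphi(y)\in\{-1,1\}^d$, put $\varphi(\bot)=0$, and let
\[
L(u,y)=\tfrac12\max\Bigl\{0,\ \max_j\bigl(1-\varphi(y)_ju_j\bigr)\Bigr\}.
\]
Then $L(\varphi(r),y)=\ell(r,y)$ and $L\ge0$.
For $y\ne z$, a coordinate on which $\varphi(y)$ and $\varphi(z)$ differ shows that $L(u,y)+L(u,z)\ge1$.
Hence Lemma~\ref{lem:criterion} applies.
\end{proof}

\paragraph{Product of polygons.}
As abstention becomes cheaper, a pair of coordinates can hold more labels.

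\begin{corollary}\label{cor:cheap}
If $\alpha\le\frac12$, then $\emb(n,\alpha)\le6\ln n/\ln(1/\alpha)+3$.
\end{corollary}

\begin{proof}
Let $q=1+\lfloor\sqrt{\tau/\alpha}\rfloor\ge2$.
Write the labels as distinct strings of $\lceil\log_qn\rceil$ digits from $\{0,\dots,q-1\}$.
Let $V$ be spanned by $\ones$ and the functions $i\mapsto i_j$ and $i\mapsto i_j^2$, where $i_j$ is the $j$th digit of $i$.

For the vertex $e_y$, take $g_y=\ones$.
For the vertex $e_y+(\alpha/\tau)e_z$, choose $j$ with $y_j\ne z_j$, and take
\[
g_z(i)=\frac{(i_j-y_j)^2}{(q-1)^2},\qquad g_y=\ones-g_z .
\]
Both functions are nonnegative.
Also $g_y(y)=1$ and $g_z(z)\ge(q-1)^{-2}\ge\alpha/\tau$.
Proposition~\ref{prop:space} gives $\emb(n,\alpha)\le2\log_qn+3$.
Finally, $q^3\ge2\tau/\alpha\ge1/\alpha$.
\end{proof}

\section{Embedding in Low Dimensions when Abstention is Expensive}\label{sec:expensive}

For $\alpha>\frac12$, Proposition~\ref{prop:space} asks us to separate up to $k$ labels at once.
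We first give an interpolation tool (\S~\ref{sub:interp}), and then combine it with hashing at many scales (\S~\ref{sub:scales}).
Omitted proofs are in Appendix~\ref{app:expensive}.

\subsection{Antipodal Spaces and Interpolation}\label{sub:interp}

\begin{definition}[$k$-Antipodal Space]
A subspace $V\subseteq\reals^n$ containing $\ones$ is \emph{$k$-antipodal} if, for every $S\subseteq\Y$ with $|S|\le k$, there are $g_z\in V$ for $z\in S$ such that $g_z\ge0$, $g_z(z)=1$, and $\sum_{z\in S}g_z\le\ones$.
\end{definition}

By Proposition~\ref{prop:space}, a $k$-antipodal space gives $\emb(n,\alpha)\le\dim V$.
Geometrically, any $k$ of the points $\varphi(y)$ can be sent to the vertices of a simplex by an affine map that sends all $n$ points into that simplex.
\citet{nsw} call such a point set \emph{antipodal of rank $k-1$}.

The definition forces $g_z$ to vanish on $S\setminus\{z\}$.
The next lemma lets us prescribe such values without losing nonnegativity elsewhere.
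It is a shifted form of the dual certificates of \citet{ct}.

\begin{lemma}\label{lem:interp}
For $t\ge1$ and $0<\epsilon\le1$, there is a subspace $W(t,\epsilon)\subseteq\reals^n$ that contains $\ones$, has dimension $O(\epsilon^{-2}t\ln n)$, and has the following property.
For every $T\subseteq\Y$ with $|T|\le t$ and every $v\in\reals^T$, some $g\in W(t,\epsilon)$ satisfies
\[
g|_T=v,\qquad 0\le g(i)\le\epsilon\|v\|_2/\sqrt t\quad\text{for all }i\notin T .
\]
\end{lemma}

Used alone, the lemma needs $t$ of order $k^2$ to keep the sum of $k$ interpolants below one.
To use $t=2k$ instead, we first find nonnegative approximations to the $e_z$ whose Euclidean errors on $T$ sum to $O(\sqrt k)$.
We then interpolate only the errors.

\subsection{Hashing at Multiple Scales}\label{sub:scales}

\begin{theorem}\label{thm:large}
For all $k\ge3$ and $n\ge2$, there is a $k$-antipodal subspace of $\reals^n$ of dimension $O\bigl(k\,(k+\ln n)\ln\ln k\bigr)$.
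\end{theorem}

We approximate $e_z$ by an average of indicators of hash buckets that contain $z$.
If this fails at one scale, we pass $z$ to the next scale, which has more hash functions with fewer buckets each.
Bucket counts, unique neighbors and sketches at several scales are familiar tools in sparse recovery \citep{cm,bgiks,gstv}.
The key to the dimension bound is that the collisions at all scales are charged to a single budget, in Lemma~\ref{lem:random}(b).

By increasing $k$ by a factor less than $4$, we assume for the proof that $k=4^m$ with $m\ge1$.
Put $\Lambda=k+\ln n$ and $K=2^{34}$.

\begin{construction}[Multiscale Space]\label{con:multi}
For each scale $s=0,\dots,m$, let
\[
q_s=\frac{Kk}{2^s},\qquad N_s=\Bigl\lceil\frac{160\cdot2^s\Lambda}{s+1}\Bigr\rceil,\qquad \mu_s=\frac{N_s}{q_s}.
\]
Choose maps $H^s_j:\Y\to[q_s]$ for $j\in[N_s]$, and call their fibers \emph{buckets}.
Let $V$ be spanned by $W(2k,\frac18)$ and the indicators of all buckets.
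\end{construction}

Note that $N_s\ge160\Lambda$.
Scale $s$ contributes $N_sq_s=O(k\Lambda/(s+1))$ functions, so $\dim V=O(k\Lambda\ln\ln k)$.

To say what we need from the maps, consider a set $U\subseteq\Y$ and a label $z\in U$.
An index $j\in[N_s]$ is \emph{private} for $z$ in $U$ if no other element of $U$ lies in the bucket of $z$ under $H^s_j$.
A \emph{configuration} is a chain $T\supseteq S_0\supseteq\dots\supseteq S_m$ of subsets of $\Y$ with
\[
|T|\le2k,\qquad \sum_{s=0}^m2^s|S_s|\le4k .
\]
Given a configuration, and labels $z\in S_s$ and $i\in T\setminus S_s$, let $c_s(z,i)$ count the indices $j$ that are private for $z$ in $S_s$ and satisfy $H^s_j(i)=H^s_j(z)$.
We measure unusually large counts by
\[
I_s(c)=\begin{cases}c\ln\bigl(c/(8\mu_s)\bigr)&\text{if }c>8\mu_s,\\0&\text{otherwise.}\end{cases}
\]
Lastly, the \emph{load} of a label $i\notin S_0$ is
\[
\Phi(i)=\sum_{s=0}^m\frac{|\{j\in[N_s]:H^s_j(i)\in H^s_j(S_s)\}|}{N_s}.
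\]

\begin{lemma}\label{lem:random}
The maps $H^s_j$ can be chosen so that all of the following hold.
\begin{itemize}
\item[(a)] For every $s$ and every $U$ with $2^s|U|\le4k$, at most $|U|/4$ elements of $U$ have fewer than $N_s/2$ private indices in $U$ at scale $s$.
\item[(b)] For every configuration, $\displaystyle\sum_{s=0}^m\ \sum_{z\in S_s}\ \sum_{i\in T\setminus S_s}I_s(c_s(z,i))\le10k\Lambda$.
\item[(c)] For every configuration, fewer than $k$ labels $i\notin S_0$ have $\Phi(i)>\frac18$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Choose the maps by Lemma~\ref{lem:random}, and fix $S$ with $|S|\le k$.
Each $T\supseteq S$ with $|T|\le2k$ determines sets $S=S_0\supseteq\dots\supseteq S_{m+1}$ as follows.
Call $z\in S_s$ \emph{resolved} at scale $s$ if there is a set $J$ of at least $N_s/4$ indices, all private for $z$ in $S_s$, such that
\begin{equation}\label{eq:resolved}
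h_z(i):=\frac{|\{j\in J:H^s_j(i)=H^s_j(z)\}|}{|J|}
\qquad\text{satisfies}\qquad
\sum_{i\in T\setminus\{z\}}h_z(i)^2\le\frac{4^s}{k}.
\end{equation}
Let $S_{s+1}$ consist of the unresolved elements of $S_s$.
Observe that $h_z\in V$, $h_z\ge0$ and $h_z(z)=1$.

\medskip\noindent\textbf{Part 1 (Charging the unresolved labels).}
Suppose that $z\in S_s$ has at least $N_s/2$ private indices in $S_s$.
Write $c_i=c_s(z,i)$ for $i\in T\setminus S_s$, and abbreviate $N=N_s$ and $\mu=\mu_s$.
We claim that $z$ is resolved whenever
\begin{equation}\label{eq:cheap}
\sum_{i\in T\setminus S_s}I_s(c_i)<\frac{(s+1)N}{8}.
\end{equation}

First consider the labels with $c_i>16\cdot2^s\mu$.
Each has $I_s(c_i)\ge c_i(s+1)\ln2\ge c_i(s+1)/2$, so their counts sum to at most $N/4$.
Discard every private index on which one of them shares the bucket of $z$.
The remaining private indices form a set $J$ with $|J|\ge N/4$.
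The corresponding $h_z$ vanishes on these labels and on $S_s\setminus\{z\}$.
On the other labels of $T\setminus S_s$, it satisfies $h_z(i)\le4c_i/N$.

Next consider the labels with $16\mu<c_i\le16\cdot2^s\mu$.
Here $x=c_i/(8\mu)$ lies in $[2,2^{s+1}]$.
The function $x/\ln x$ attains its maximum over this interval at an endpoint.
Since $2^s\ge s+1$, that maximum is $2^{s+1}/((s+1)\ln2)$.
Therefore
\[
c_i^2=8\mu\,\frac{x}{\ln x}\,I_s(c_i)\le\frac{32\cdot2^s\mu}{s+1}\,I_s(c_i).
\]
By \eqref{eq:cheap}, these squares sum to at most $4\cdot2^s\mu N$.

The remaining labels have $c_i\le16\mu$, so their squares sum to at most $512k\mu^2$.
Altogether,
\[
\sum_{i\in T\setminus\{z\}}h_z(i)^2\le\frac{16}{N^2}\bigl(4\cdot2^s\mu N+512k\mu^2\bigr)
=\Bigl(\frac{64}{K}+\frac{8192}{K^2}\Bigr)\frac{4^s}{k}\le\frac{4^s}{k},
\]
which proves the claim.

\medskip\noindent\textbf{Part 2 (Bounding the number of unresolved labels).}
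Let $\sigma_l=\sum_{s=0}^l2^s|S_s|$.
We show by induction that $\sigma_l\le4k$ for all $l\le m+1$.
Clearly $\sigma_0\le k$.
Suppose that $\sigma_l\le4k$ for some $l\le m$.
Then $T\supseteq S_0\supseteq\dots\supseteq S_l$, padded with empty sets, is a configuration.

For $s\le l$, let $a_s$ be the number of $z\in S_s$ for which \eqref{eq:cheap} fails.
Each contributes at least $(s+1)N_s/8\ge20\cdot2^s\Lambda$ to the sum in Lemma~\ref{lem:random}(b).
Hence $\sum_{s\le l}2^sa_s\le k/2$.
By Part 1 and Lemma~\ref{lem:random}(a), we have $|S_{s+1}|\le|S_s|/4+a_s$ for $s\le l$.
Thus
\[
\sigma_{l+1}=|S_0|+\sum_{s\le l}2^{s+1}|S_{s+1}|\le k+\frac{\sigma_l}{2}+k\le4k .
\]
In particular, every admissible $T$ determines a configuration.

\medskip\noindent\textbf{Part 3 (Choosing $T$).}
Let $B(T)$ be the set of labels $i\notin S$ whose load in this configuration exceeds $\frac18$.
By Lemma~\ref{lem:random}(c), the set $S\cup B(T)$ again has size at most $2k$.

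Enlarging $T$ or $S_s$ only makes it harder for a label to be resolved.
By induction on $s$, each $S_s$ is therefore nondecreasing in $T$ under inclusion, and so is $B(T)$.
Starting from $T=S$, the iteration $T\mapsto S\cup B(T)$ produces an increasing sequence of sets, which must stabilize.
Fix its limit $T$.
Then $S\subseteq T$, $|T|\le2k$, and $\Phi(i)\le\frac18$ for all $i\notin T$.

\medskip\noindent\textbf{Part 4 (Correcting the errors).}
For $z\in S_s\setminus S_{s+1}$, choose $h_z$ as in \eqref{eq:resolved}.
For $z\in S_{m+1}$, put $h_z=0$.
Because the chosen indices are private, each bucket is used by at most one $z$.
Hence $\sum_{z\in S}h_z(i)\le4\Phi(i)\le\frac12$ for $i\notin T$.

Let $v_z=(e_z-h_z)|_T$.
For $z\in S_s\setminus S_{s+1}$, we have $\|v_z\|_2\le2^s/\sqrt k$.
For $z\in S_{m+1}$, we have $\|v_z\|_2=1\le2^{m+1}/\sqrt k$.
Thus $\sum_z\|v_z\|_2\le\sigma_{m+1}/\sqrt k\le4\sqrt k$.

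Let $g_z$ be the sum of $h_z$ and the interpolant of $v_z$ in $W(2k,\frac18)$.
Then $g_z\in V$ is nonnegative, and it agrees with $e_z$ on $T$.
So $\sum_zg_z\le1$ on $T$.
For $i\notin T$,
\[
\sum_{z\in S}g_z(i)\le\frac12+\frac18\cdot\frac{4\sqrt k}{\sqrt{2k}}<1 .
\]
Therefore $V$ is $k$-antipodal.
\end{proof}

When $\ln n$ is much smaller than $k$, the bound of Theorem~\ref{thm:large} is quadratic in $k$.
Interpolating separately within each bucket avoids this, at the price of another factor of $\ln n$.

\begin{theorem}\label{thm:all}
For all $k\ge3$ and $n\ge2$, there is a $k$-antipodal subspace of $\reals^n$ of dimension $O(k\ln^2n\,\ln\ln k)$.
\end{theorem}

Theorems~\ref{thm:large} and~\ref{thm:all}, with Proposition~\ref{prop:space}, complete the proof of Theorem~\ref{thm:main}.
Solving the bound of Theorem~\ref{thm:large} for $n$ also gives a statement in convex geometry.

\begin{corollary}\label{cor:antipodal}
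There are universal constants $c,C>0$ such that, for $k\ge3$ and $d\ge Ck^2\ln\ln k$, the space $\reals^d$ contains an antipodal set of rank $k-1$ with at least $\exp\bigl(cd/(k\ln\ln k)\bigr)$ points.
\end{corollary}

The volume bound of \citet{nsw} limits such sets to $(k-1)\bigl(\frac{k}{k-1}\bigr)^d$ points.
Hence the optimal exponent is now determined up to a factor $O(\ln\ln k)$.

\section{Discussion and Conclusion}

Embedding the abstain loss takes $\Theta(\log n)$ dimensions at every fixed cost.
At cost $\frac12$, binary encoding cannot be improved by even one dimension.
Costs above $\frac12$ leave the order of growth in $n$ unchanged, but the coefficient grows almost linearly in $1/(1-\alpha)$.

Some gaps remain.
For $\alpha>\frac12$, our bounds differ by a factor $O(\ln\ln k)$ when $n\ge e^k$, and by a factor $O(\ln n\,\ln\ln k)$ when $n\ge k^2$.
The factor $\ln\ln k$ in Theorem~\ref{thm:large} is a harmonic sum over scales, and we do not know whether it is necessary.
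Our spaces in this range are obtained by the probabilistic method and have large constants.
Moreover, evaluating $L_V$ means solving a linear program whose size grows with $n$.
Explicit embeddings with fast evaluation would be needed for practical use.
Finally, Theorem~\ref{thm:lower} concerns surrogates that represent abstention by one point.
It makes no claim about calibrated surrogates that use many reports for this purpose.

\appendix

\section{Notation Table}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Explanation\\
\midrule
$\Y=[n]$, \ $\R=\Y\cup\{\bot\}$ & Labels and discrete reports\\
$\alpha$, \ $\tau=1-\alpha$ & Cost of abstaining and prediction threshold\\
$k=\lceil1/\tau\rceil$ & Number of labels to be separated at once\\
$\emb(n,\alpha)$ & Embedding dimension of the abstain loss\\
$Q$ & $\{w\in[0,1]^n:\sum_yw_y\le1/\tau\}$\\
$L_V$ & Surrogate induced by a subspace $V$\\
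$W(t,\epsilon)$ & Interpolation space for sets of size at most $t$\\
$N_s$, \ $q_s$, \ $\mu_s$ & Maps at scale $s$, buckets per map, and their ratio\\
$c_s(z,i)$, \ $I_s$, \ $\Phi(i)$ & Collision count, its charge, and the load of a label\\
\bottomrule
\end{tabular}
\end{center}

\section{Omitted Proofs}

\subsection{Omitted Proofs from \S~\ref{sec:construct}}\label{app:link}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Since $L$ embeds $\ell$, the two losses have the same least expected value for every $p$.
Fix $u$.
By the minimax theorem,
\[
\min_{\nu\in\Delta_\R}\max_{y}\Bigl(\sum_r\nu_r\ell(r,y)-L(u,y)\Bigr)
=\max_{p\in\Delta_\Y}\Bigl(\min_r\E_p\ell(r,Y)-\E_pL(u,Y)\Bigr)\le0 .
\]
Let $\nu$ be the minimizer of least Euclidean norm.
Then $\sum_r\nu_r\reg_\ell(r,p)\le\reg_L(u,p)$ for all $p$.

If some report has $\nu_r\ge\tau/2$, let $\psi(u)$ be the first such report.
The bound follows because regrets are nonnegative.
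Otherwise let $\psi(u)=\bot$.
Its regret is zero unless $\|p\|_\infty>\tau$, and in that case
\[
\sum_r\nu_r\reg_\ell(r,p)=\|p\|_\infty-\sum_yp_y\nu_y-\tau\nu_\bot\ \ge\ \|p\|_\infty-\tau=\reg_\ell(\bot,p).\qedhere
\]
\end{proof}

\subsection{Omitted Proofs from \S~\ref{sec:expensive}}\label{app:expensive}

We use the following theorem of \citet{kashin} and \citet{gg}.
There is a universal constant $C_0$ such that, for all integers $1\le D\le n$, some subspace $E\subseteq\reals^n$ of codimension at most $D$ satisfies
\[
\|w\|_2\le C_0\sqrt{\ln(en/D)/D}\;\|w\|_1\qquad\text{for all }w\in E .
\]

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Put $a=2/\epsilon$.
The theorem just quoted gives a subspace $E$ of codimension $O(\epsilon^{-2}t\ln n)$ on which $(a+2)\sqrt t\,\|w\|_2\le\|w\|_1$.
If the required codimension exceeds $n$, take $E=\{0\}$.
Let $W(t,\epsilon)=E^\perp+\reals\ones$.

Fix $T$ and $v$.
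Since $\|w_T\|_1\le\sqrt t\,\|w_T\|_2$, every $w\in E$ satisfies
\[
(a+1)\sqrt t\,\|w_T\|_2\le\|w_{\Y\setminus T}\|_1 .
\]
Let $\beta=\|v\|_2/(a\sqrt t)$ and $v'=v-\beta\ones\in\reals^T$.
Then $\|v'\|_2\le(a+1)\beta\sqrt t$.
Hence $|\langle v',w_T\rangle|\le\beta\|w_{\Y\setminus T}\|_1$ for all $w\in E$.

It follows that $w_{\Y\setminus T}\mapsto-\langle v',w_T\rangle$ is a well-defined linear functional on $\{w_{\Y\setminus T}:w\in E\}$, with norm at most $\beta$ for $\|\cdot\|_1$.
By the Hahn--Banach theorem, it is represented by some $b\in\reals^{\Y\setminus T}$ with $\|b\|_\infty\le\beta$.
Then $(v',b)\in E^\perp$.
The function $g=(v',b)+\beta\ones$ equals $v$ on $T$ and takes values in $[0,2\beta]$ elsewhere.
Finally, $2\beta=\epsilon\|v\|_2/\sqrt t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Draw all values $H^s_j(i)$ independently and uniformly.
A configuration is specified by listing at most $2k$ labels, each with the last set of the chain that contains it.
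So there are at most $(n(m+3))^{2k}\le e^{2k\Lambda}$ configurations.

\medskip\noindent\textbf{(a)}
Fix $s$ and a set $U$ of size $u\ge1$ with $2^su\le4k$.
Reveal the $uN_s$ values $H^s_j(z)$, for $z\in U$, one at a time.
Call a value a \emph{repeat} if it equals an earlier value of the same map.
Given the past, this happens with probability at most $u/q_s\le4/K=2^{-32}$.

The number of pairs $(z,j)$ for which $j$ is not private for $z$ is at most twice the number of repeats.
So if (a) fails for $U$, there are more than $uN_s/16$ repeats.
This has probability at most $2^{uN_s}(2^{-32})^{uN_s/16}=2^{-uN_s}$.
The total failure probability is at most
\[
(m+1)\sum_{u\ge1}\bigl(n2^{-160\Lambda}\bigr)^u<\tfrac13 .
\]

\noindent\textbf{(b)}
Fix a configuration, and condition on the values $H^s_j(z)$ for all $s$, $j$ and $z\in S_s$.
This fixes the private indices.
The sum in (b) ranges over at most $2k\sum_s|S_s|\le8k^2$ triples $(s,z,i)$.
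For each triple, let $A_{szi}=c_s(z,i)$ if this count exceeds $8\mu_s$, and let $A_{szi}=0$ otherwise.

Fix a possible value $a=(a_{szi})$ of the array $A$.
If $A=a$, then for each triple we can choose $a_{szi}$ indices $j$ that are private for $z$ and satisfy $H^s_j(i)=H^s_j(z)$.
Consider any fixed choice of such index sets.
If it constrains the same variable $H^s_j(i)$ for two different labels $z$, the constraints contradict each other, because private buckets are distinct.
Otherwise the constraints are independent, and each holds with probability $1/q_s$.
A union bound over the choices gives
\[
\Pr[A=a]\le\prod_{a_{szi}>0}\binom{N_s}{a_{szi}}q_s^{-a_{szi}}
\le\prod_{a_{szi}>0}\Bigl(\frac{e\mu_s}{a_{szi}}\Bigr)^{a_{szi}} .
\]
Let $Z$ be the sum in (b).
When $A=a$, we have $e^Z=\prod_{a_{szi}>0}\bigl(a_{szi}/(8\mu_s)\bigr)^{a_{szi}}$.
Therefore
\[
\E\,e^Z\le\Bigl(\sum_{l\ge0}(e/8)^l\Bigr)^{8k^2}\le2^{8k^2}\le e^{6k\Lambda}.
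\]
Markov's inequality gives $\Pr[Z>10k\Lambda]\le e^{-4k\Lambda}$.
Summing over configurations, (b) fails with probability at most $e^{-2k\Lambda}<\frac13$.

\medskip\noindent\textbf{(c)}
Fix a configuration, and condition on all values of the maps on $S_0$.
The loads of the labels outside $S_0$ are then independent.
Each is a weighted sum of independent Bernoulli variables, with weights at most $1/(160\Lambda)$ and mean at most $\sum_s|S_s|/q_s\le4/K$.
Since $e^x\le1+2x$ on $[0,1]$,
\[
\Pr\bigl[\Phi(i)>\tfrac18\bigr]\le e^{-20\Lambda}\,\E\,e^{160\Lambda\Phi(i)}
\le e^{-20\Lambda+1280\Lambda/K}\le e^{-10\Lambda}.
\]
The probability that some $k$ labels all have load above $\frac18$ is thus at most $n^ke^{-10k\Lambda}\le e^{-9k\Lambda}$.
Summing over configurations, (c) fails with probability less than $\frac13$.

The three failure probabilities sum to less than one, so suitable maps exist.
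\end{proof}

The proof of Theorem~\ref{thm:all} uses the standard counting argument for samplers; see \citet{zuck}.

\begin{lemma}\label{lem:sampler}
Let $N=4\lceil\log_2n\rceil$.
For every integer $q\ge1$, there are maps $H_1,\dots,H_N:\Y\to[q]$ with the following property.
For all sets $B_1,\dots,B_N\subseteq[q]$ of size at most $q/8$, fewer than $5q$ labels $z$ satisfy $H_j(z)\in B_j$ for at least $N/2$ indices $j$.
\end{lemma}

\begin{proof}
Choose the maps uniformly at random, and fix the sets $B_j$.
Each label satisfies the condition with probability at most $2^N8^{-N/2}=2^{-N/2}$, independently of the others.
So some $5q$ labels satisfy it with probability at most $(n2^{-N/2})^{5q}\le2^{-5qN/4}$.
There are at most $2^{qN}$ choices of the sets, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By increasing $k$ by a factor less than $2$, we assume that $k=2^\kappa$.
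Let $a_0=0$ and $a_{s+1}=\min\{\kappa,\lfloor3a_s/2\rfloor+1\}$.
Stop at the first $m$ with $a_m=\kappa$, so that $m=O(\ln\ln k)$.
In this proof we put $t_s=2^{a_s}$ and $q_s=k/t_s$.
The $t_s$ are distinct powers of two, and $t_s/t_{s-1}\le2t_s^{1/3}$ for $s\ge1$.

For each $s$, take maps $H^s_1,\dots,H^s_N$ from Lemma~\ref{lem:sampler} with $q=q_s$.
Let $\epsilon=1/800$.
Let $V$ be spanned, over all $s$, by the products of the indicator of a bucket at scale $s$ with a function in $W(16t_s,\epsilon)$.
Then $\ones\in V$, and
\[
\dim V\le\sum_{s=0}^mNq_s\cdot O(t_s\ln n)=O(k\ln^2n\,\ln\ln k).
\]

Fix $S$ with $|S|\le k$, and put $S_0=S$.
Call a bucket at scale $s$ \emph{heavy} if it contains more than $16t_s$ elements of $S$, or more than $16|S_s|/q_s$ elements of $S_s$.
Otherwise call it \emph{light}.
Each map has at most $q_s/8$ heavy buckets.
Let $S_{s+1}$ consist of the $z\in S_s$ that lie in a heavy bucket for at least $N/2$ of the maps.
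Lemma~\ref{lem:sampler} gives $|S_{s+1}|<5q_s$.
Since $q_m=1$, no bucket at scale $m$ is heavy, and so $S_{m+1}$ is empty.

For $s\ge1$, the number of elements of $S_s$ in a light bucket is at most
\[
\frac{16|S_s|}{q_s}\le\frac{80\,t_s}{t_{s-1}}\le160\,t_s^{1/3}.
\]
For $s=0$ this number is at most $16$, so the final bound holds there too.

Let $z\in S_s\setminus S_{s+1}$.
For each map $H^s_j$ whose bucket $X$ containing $z$ is light, interpolate $e_z$ on $S\cap X$ in $W(16t_s,\epsilon)$, and multiply the result by the indicator of $X$.
This function is nonnegative, agrees with $e_z$ on $S$, and is at most $\epsilon/(4\sqrt{t_s})$ outside $S$.
Let $g_z$ be the average of these functions, of which there are more than $N/2$.

Then $g_z\in V$ is nonnegative and agrees with $e_z$ on $S$.
For $i\notin S$, each map contributes to $\sum_zg_z(i)$ only through the bucket of $i$, and only if that bucket is light.
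Hence
\[
\sum_{z\in S}g_z(i)\le\sum_{s=0}^mN\cdot\frac2N\cdot160\,t_s^{1/3}\cdot\frac{\epsilon}{4\sqrt{t_s}}
=80\epsilon\sum_{s=0}^mt_s^{-1/6}\le\frac{80\epsilon}{1-2^{-1/6}}<1 .
\]
Therefore $V$ is $k$-antipodal.
\end{proof}

\end{document}
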